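# Asymptotically Optimal Tracking for Stable Linear Plants by Slowly Switching ON/OFF Agents Using Broadcast Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*—In broadcast control, agents that cannot communicate receive a common tracking error. ON/OFF agents generally need an unbounded switching frequency to cancel this error. This paper treats $m$ agents that may each start only once per unit time on average, and shows that they can organize their own schedule. The plant is known, stable and strictly proper, has no imaginary-axis zeros, and need not be positive real. The reference input is an unknown constant. All agents run one deterministic low-gain law, and their initial phases must be ordered, which holds for distinct phases with equal duty ratios. For unit capacities and a non-integer demand, the agents converge to a gait with equally spaced phases and equal duty ratios. Its mean-square error is $O(m^{-2r})$, where $r$ is the relative degree, and is within $O(m^{-2r-2})$ of the optimum over all centralized schedules. For cascades of first-order lags, a matched design is exactly optimal for every $m$. An error bound for unequal capacities, locally attracting gaits with assigned roles, and robustness to small errors are also proved.

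*Index Terms*—Broadcast control, gait, interleaving, switching constraint, tracking control

## I. INTRODUCTION

Generators, motors and power converters are often connected in parallel to meet one demand. Many such units are either ON or OFF, and wear or switching losses limit how often they may start. A central scheduler can compensate by letting them take turns. It then needs a link to every unit and must know which units still work.

Broadcast control avoids these links by sending one signal to all agents. The early schemes are stochastic [2], [3]. Amano, Jimbo and Fujimoto [1] introduced a deterministic one, the autonomous switching controller (ASC), in which each agent integrates the error and switches on the sign of the result. They analyzed it for strictly positive real plants and named more general plants as future work. The ASC also places no limit on switching. Theorem 1 below implies that, for the plants considered here, its error can vanish only through an unbounded switching frequency, unless the demand equals the output of a whole number of agents.

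The ASC was derived from the walking controller of Owaki *et al.* [4], in which legs driven by oscillators learn to take turns. The authors of [1] observed that the stability of this mechanism had not been studied, and they left the oscillator out. This paper restores it and asks whether a gait formed from the error alone can match a central scheduler.

Taking turns is called interleaving in power electronics. Sinha *et al.* [5] obtain it from oscillators fed by local currents, with existence and stability guarantees for the interleaved state. Other methods adjust carrier phases to reduce ripple [6], [7]. Equally spaced phases can also be stabilized when oscillators exchange phases [8] or hear individual firings [9]. In these works the coupling selects the phases only. Here the same scalar signal must also set the duty ratios, and the outcome is compared with all schedules, periodic or not. I know of no earlier convergence theorem of this kind.

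For equal capacities, and under the assumptions stated below, the controller of this paper has three properties.

1) The agents need no identifiers or common time origin, and only an upper bound on their number.
2) They reach an evenly shared gait from every ordered initial state when the demand is non-integer, and form a new one after failures.
3) The error attains the centralized optimum to leading order, including the constant. Any relative degree $r\ge1$ and right-half-plane zeros are allowed.

Several tools are borrowed. Zero-phase compensation comes from repetitive control [10]. Counting zeros, comparing a spline with its translates, and the extremality of equidistant knots are classical in approximation theory [11]–[13]. Lemmas 1–4 and Theorem 1 adapt these ideas. The main contribution is Theorem 2, which shows that the decentralized closed loop reaches the optimum of this nonconvex problem.

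Section II states the problem, and Section III gives the controller and the theorems. Section IV evaluates an example, Sections V and VI discuss the results, and the Appendix contains the proofs.

## II. PROBLEM FORMULATION

### A. Controlled System

As in [1], the reference is the response of a copy of the plant to an input $u_r$. The tracking error $e$ then obeys
$$\dot z=A_pz+b_p(u_r-u_p),\qquad e=c_pz,\qquad u_p=\sum_{i=1}^mU_iu_i. \tag{1}$$
Agent $i$ has capacity $U_i>0$ and chooses $u_i(t)\in\{0,1\}$. Put $U=\sum_iU_i$ and $G(s)=c_p(sI-A_p)^{-1}b_p$.

**Assumption 1:** $A_p$ is Hurwitz, and $G$ has no zero on the imaginary axis.

**Assumption 2:** $u_r$ is a constant in $[0,U]$.

Let $r\ge1$ be the relative degree of $G$, and let $h=\lim_{s\to\infty}s^rG(s)$. A *lag chain* is a transfer function
$$H(s)=\prod_{l=1}^r\frac{\mu_l}{s+\mu_l},\qquad \mu_l>0. \tag{2}$$

### B. Control Objective

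Let $N_i(t)$ count the OFF-to-ON transitions, or *starts*, of agent $i$ in $[0,t]$. A piecewise constant schedule is *admissible* if $\limsup_{t\to\infty}N_i(t)/t\le1$ for all $i$. This fixes the unit of time. The cost of a schedule is
$$J=\liminf_{t\to\infty}\frac1t\int_0^te(\tau)^2d\tau .$$
Let $J^*$ be the infimum of $J$ over all admissible schedules, chosen with full knowledge of the system. The objectives are the following.

**Specification 1:** All agents use the same time-invariant law, whose only input is $e$.

**Specification 2:** The resulting schedule is admissible.

**Specification 3:** For equal capacities, $J$ agrees with $J^*$ to leading order in $m$.

## III. DECENTRALIZED CONTROL USING THE BROADCAST ERROR

Assumptions 1 and 2 hold throughout. When all $U_i=1$, write $u_r=n+\theta$ with $n$ an integer and $0\le\theta<1$. Constants in $O(\cdot)$ depend only on $G$ and the design parameter $H$.

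### A. Limit of Centralized Scheduling

In a *wave gait*, the agents have period one, start at intervals of $1/m$, and have a common duty ratio $(n+\vartheta)/m$ with $0\le\vartheta\le1$. The total input has period $1/m$. It equals $n+1$ during a fraction $\vartheta$ of this period and $n$ otherwise. By Parseval's identity, the cost is $W_G(m,\vartheta)$, where
$$W_G(\nu,\vartheta)=G(0)^2(\theta-\vartheta)^2+\sum_{k\ne0}|G(2\pi \mathrm jk\nu)|^2\frac{\sin^2\pi k\vartheta}{\pi^2k^2}. \tag{3}$$

**Theorem 1.** Let all $U_i=1$ and $0<\theta<1$. Then $J^*>0$ and
$$J^*=\frac{h^2C_r(\theta)}{m^{2r}}+O(m^{-2r-2}),\qquad C_r(\theta)=\sum_{k\ne0}\frac{\sin^2\pi k\theta}{(2\pi k)^{2r}\pi^2k^2}. \tag{4}$$
If $G$ is a constant multiple of a lag chain, then $J^*=\min_{0\le\vartheta\le1}W_G(m,\vartheta)$.

*Proof.* The argument is in Appendix A.2. □

### B. Gait-Forming Controller (GFC)

Choose any lag chain $H$ of order $r$. For an integer $M\ge1$, let $K_M$ be the 1-periodic function with Fourier coefficients $|H(2\pi\mathrm jkM)|^2$. It is a periodized convolution of two-sided exponentials, so it is even, positive and Lipschitz, with mean one. Put $K=K_1$, and define $\theta_M$ by
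$$\int_0^{\theta_M}K_M(x)\,dx=\theta. \tag{5}$$

Let $F$ be the real 1-periodic function with Fourier coefficients
$$\hat F_k=|H(2\pi\mathrm jk)|^2/G(2\pi\mathrm jk). \tag{6}$$
These have the form $c/k+O(k^{-2})$, so $F$ is a multiple of a sawtooth plus an absolutely continuous function. In particular it has bounded variation.

Agent $i$ has a start phase $\alpha_i$ and a stop phase $\beta_i$. Their difference $d_i=\alpha_i-\beta_i\in[0,1]$ is its duty ratio. The GFC is
$$\begin{aligned}
\dot\alpha_i&=1+R_t(\alpha_i)+\lambda_i,\qquad \dot\beta_i=1-R_t(\beta_i)-\lambda_i,\\
u_i&=\lfloor\alpha_i\rfloor-\lfloor\beta_i\rfloor,\\
R_t(\varphi)&=\operatorname{sat}\Big(\kappa\int_0^1F(s-\varphi)\,e(t-s)\,ds\Big).
\end{aligned} \tag{7}$$
Here $\kappa>0$, and sat clips its argument to $[-\frac12,\frac12]$. The term $\lambda_i$ keeps $d_i$ in $[0,1]$. It is zero for $0<d_i<1$, nonnegative for $d_i=0$, and nonpositive for $d_i=1$. The stored error on $[-1,0]$ is any bounded measurable function common to all agents.

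Thus an agent starts when $\alpha_i$ passes an integer and stops when $\beta_i$ does. As in the ASC, the phases integrate the error with a variable gain.

**Assumption 3:** After relabeling the agents and shifting each pair $(\alpha_i,\beta_i)$ by an integer, the initial phases are *ordered*:
$$\alpha_1>\dots>\alpha_m>\alpha_1-1,\qquad \beta_1>\dots>\beta_m>\beta_1-1 .$$

This holds whenever the initial duty ratios are equal, for example zero, and the start phases are distinct modulo one. The phases may be arbitrarily close together. Some condition is unavoidable, since identical agents in identical states never separate.

**Theorem 2.** There is $\kappa_0>0$, depending only on $G$ and $H$, with the following property. Let all $U_i=1$, let $0<\kappa\le\kappa_0/U$, and let Assumption 3 hold. For every initial plant state, the closed loop (1), (7) has a unique solution. Its schedule is admissible, and successive starts of an agent are at least $2/3$ apart. If $\theta=0$, then $e(t)\to0$. If $0<\theta<1$, the following hold.

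1) The agents converge to a wave gait:
$$\alpha_i-\alpha_{i+1}\to\frac1m\quad(i<m),\qquad d_i\to\frac{n+\theta_m}{m},\qquad \theta_m=\theta+O(m^{-2r}).$$
2) The error satisfies
$$\lim_{t\to\infty}\int_{t-1}^te^2d\tau=W_G(m,\theta_m)=J^*+O(m^{-2r-2}).$$
3) If $G=G(0)H$, this limit equals $J^*$ for every $m$.

*Proof.* The argument is in Appendix A.3. □

For fixed $\theta\in(0,1)$, the GFC is therefore within a factor $1+O(m^{-2})$ of the best central scheduler.

The ordering is preserved in time and survives the removal of agents. Hence the theorem applies again, with the same gain, after a step in $u_r$ or after failures $u_i\equiv0$, provided that the survivors can meet the demand.

### C. Unequal Capacities

The law (7) does not involve $U_i$, so it can be used when the capacities are unknown.

**Theorem 3.** Let the capacities be arbitrary, with largest value $\bar U$. Let $0<\kappa\le\kappa_0/U$, and let Assumption 3 hold. Then the GFC produces an admissible schedule, and
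$$\limsup_{t\to\infty}\int_{t-1}^te^2d\tau\le C\,\bar U^2(\bar U/U)^{2r},$$
where $C$ depends only on $G$ and $H$.

*Proof.* The argument is in Appendix A.4. □

By Theorem 1, equal capacities show that the exponent cannot be improved.

### D. Assigned Roles and Imperfect Information

One aim of [1] is to make efficient agents work more than others. Outside the ordered states, this is possible with no increase in error.

**Theorem 4.** Let all $U_i=1$, $0<\theta<1$ and $0<\kappa\le\kappa_0/m$. Let $\bar d_i\in[1/m,1-1/m]$ have sum $u_r$. The closed loop has a periodic solution with $|d_i-\bar d_i|<2/m$ whose total input is that of the limiting gait in Theorem 2. If the initial phases, plant state and stored error are close enough to those of this solution, the phase differences and duty ratios converge to its values.

**Theorem 5.** Fix $G$, $H$, $m$, unit capacities, a non-integer $u_r$, ordered initial phases and $\varepsilon>0$. There is $\delta>0$ with the following property. Suppose that

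- the actual plant $\tilde G$ in (1) is stable and strictly proper, with $\|\tilde G-G\|_\infty\le\delta$;
- agent $i$ receives $e+\eta_i$, where $\eta_i$ is measurable and $|\eta_i|\le\delta$;
- each agent's nominal speed in (7) differs from one by at most $\kappa\delta$.

Then, for all sufficiently small $\kappa$, the quantities $\alpha_i-\alpha_{i+1}$ and $d_i$ eventually stay within $\varepsilon$ of their limits in Theorem 2. The bound on $\kappa$ may depend on $\tilde G$ and the initial data.

*Proof.* Both theorems are proved in Appendix A.5. □

## IV. NUMERICAL EXAMPLE

The example of [1] has $G(s)=(75s+4900)/(s^2+98s+4900)$ and ten agents of capacity 3. Take a cycle of 10 ms as the time unit, so that $h=0.75$, and choose $\mu_1=1$. Here $r=1$ and $C_1(\theta)=\theta^2(1-\theta)^2/12$.

The table lists steady-state RMS errors, evaluated from the Fourier series rather than by simulation. The last column refers to agents with the same period and duty ratio but independent uniform phases, with the mean square averaged over the phases.

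| Reference | Working agents | Duty ratio | GFC | Independent phases |
|---|---|---|---|---|
| 28 | 10 | 0.93 | 0.014 | 0.13 |
| 10 | 10 | 0.33 | 0.014 | 0.46 |
| 10 | 5 | 0.67 | 0.029 | 0.32 |

To the digits shown, the GFC values equal $\sqrt{J^*}$.

## V. DISCUSSION

Up to a lag caused by the plant, the GFC performs gradient descent on a filtered ripple energy. This energy has suboptimal stationary points, such as gaits in which several agents act in unison. Three facts exclude them. Order preservation keeps an idle agent from being trapped. Starts that approach the same upward step repel each other, and stops do the same at downward steps. Finally, a stationary pattern with distinct unit steps is equally spaced.

The results have limits. Unlike the ASC, the GFC needs a plant model and one cycle of memory. No convergence rate is proved, and the margin in Theorem 5 may shrink with $m$. Theorem 4 is local. Theorem 3 does not assert optimality for each set of capacities, since unequal units may be able to match the demand without switching.

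## VI. CONCLUSION

For a known stable, strictly proper plant without imaginary-axis zeros and a constant demand, equal ON/OFF agents with ordered initial phases need no scheduler. With a sufficiently small gain, the broadcast error leads them to the centralized optimum to leading order, and exactly for lag chains under a matched design. Convergence rates and a model-free law with the same accuracy remain open.

## APPENDIX

### A.1 Stationary Patterns

For $\xi=(a_1,b_1,\dots,a_m,b_m)\in\mathbb R^{2m}$, define the 1-periodic functions
$$p_\xi(x)=\sum_iU_i\big(\lfloor x-a_i\rfloor-\lfloor x-b_i\rfloor\big),\qquad f_\xi=u_r-p_\xi,\qquad w_\xi=K*f_\xi,$$
where $*$ is convolution over one period. Call $p_\xi$ the *pattern*, $a_i$ an *ON edge* and $b_i$ an *OFF edge*. Since $K$ is Lipschitz, $\xi\mapsto w_\xi$ is Lipschitz into $C^1$.

The energy $E(\xi)=\frac12\int_0^1f_\xi w_\xi$ is positive unless $f_\xi=0$. It is invariant under a common translation of the edges, and
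$$\partial E/\partial a_i=U_iw_\xi(a_i),\qquad \partial E/\partial b_i=-U_iw_\xi(b_i). \tag{A.1}$$

For a periodic step function $f$, let $S(f)$ be its number of sign changes around the circle, ignoring zero values. The function $w=K*f$ lies in $W^{2r,\infty}$ and solves
$$\prod_{l=1}^r(1-\partial/\mu_l)(1+\partial/\mu_l)\,w=f,\qquad \partial=d/dx. \tag{A.2}$$
Call finitely many zeros of a periodic function *separated* if it does not vanish identically between any two cyclically consecutive ones.

**Lemma 1.** If $w=K*f$ has $N\ge1$ separated zeros and $w'$ vanishes at $N'$ of them, then $N+N'\le S(f)$.

*Proof.* Suppose an absolutely continuous $y$ vanishes at both ends of an interval, but not identically. Then $y\pm y'/\mu=\pm\mu^{-1}e^{\mp\mu x}(e^{\pm\mu x}y)'$ takes both signs there on sets of positive measure. If it is continuous, it has a zero between two interior points where it is nonzero.

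Apply the factors of (A.2) in turn. The first creates one such zero in each of the $N$ intervals and retains the $N'$ zeros where $w'=0$. This gives $N+N'$ separated zeros. Each intermediate factor again yields $N+N'$ separated zeros. After the last factor, $f$ takes both signs in each of $N+N'$ disjoint intervals. □

**Lemma 2.** Let $f$ be a nonconstant periodic step function, and suppose $w=K*f$ vanishes at every jump of $f$. Then $w$ has no other zeros, $w'\ne0$ at the jumps, and $fw>0$ between them. Moreover, $f$ changes sign at each jump.

*Proof.* Let $f$ have $N$ pieces, and let $w\equiv0$ on $N_0$ of them. On those pieces $f=0$, so no two are adjacent and $S(f)\le N-N_0$. Discard their right endpoints. The remaining $N-N_0$ jumps are separated zeros, and $w'=0$ at the $N_0$ left endpoints. Lemma 1 gives $N\le S(f)$. Hence $N_0=0$ and $S(f)=N$.

On each piece $w$ is analytic and not identically zero. A further zero, or a jump with $w'=0$, would therefore give $N+1\le N$ by Lemma 1. Thus both $f$ and $w$ alternate in sign from piece to piece. The signs agree because $\int fw>0$. □

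**Lemma 3.** Let $p$ be an integer-valued periodic step function with $2M\ge2$ jumps, all of size one. Suppose $w=K*(u_r-p)$ vanishes at them. Then $\theta\ne0$, and $p$ is a translate of the *$M$-wave*: the function of period $1/M$ equal to $n+1$ on $[0,\theta_M/M)$ and to $n$ on $[\theta_M/M,1/M)$.

*Proof.* By Lemma 2, $f=u_r-p$ is nonzero and changes sign at each jump. So $\theta\neq0$, and $f$ alternates between $\theta$ and $\theta-1$. Let $P$ be its least period. For $0<s<P$, put
$$f^s=f(\cdot+s)-f,\qquad w^s=w(\cdot+s)-w=K*f^s .$$
The function $f^s$ is not identically zero and has mean zero, so $S(f^s)\ge2$.

Where $f^s\ne0$, the values $f(x+s)$ and $f(x)$ have opposite signs. Away from the jumps, $w^s$ then has the sign of $f^s$ by Lemma 2. Hence $w^s$ alternates in sign at $S(f^s)$ points. Any choice of one zero between each two consecutive points is separated, so Lemma 1 shows that all zeros of $w^s$ are simple. A second application shows that there are exactly $S(f^s)$ of them. The number of zeros is therefore locally constant in $s$, and so is constant on $(0,P)$. For small $s$ it is $2M$.

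Suppose two upward jumps lie at a distance $s\in(0,P)$. They cancel in $f^s$, whose total variation is then at most $4M-2$. Each sign change uses variation at least two, so $S(f^s)<2M$, a contradiction. Hence $P=1/M$.

If $p=n+1$ on a fraction $\vartheta$ of the period, the value of $w$ at an upward jump of $p$ is $\theta-\int_0^\vartheta K_M$. Thus $\vartheta=\theta_M$. □

### A.2 Proof of Theorem 1

**Lemma 4.** Take $M$ unit capacities and $0<\theta<1$. The minimizers of $E$ on $\mathbb R^{2M}$ are exactly the points whose pattern is a translate of the $M$-wave. They are isolated modulo translation.

*Proof.* The pattern depends only on the edges modulo one and on its mean $\sum_i(b_i-a_i)$. Since $2E\ge(u_r-\text{mean})^2$, a minimizer exists. By (A.1), $w_\xi$ vanishes at all its edges. If $f_\xi$ were constant, $w_\xi$ would be the same nonzero constant. So Lemma 2 applies, and every edge lies at a jump.

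At an upward jump $x_0$ of $p_\xi$ we have $w_\xi'(x_0)<0$. Suppose two ON edges lie there, and move them to $x_0\pm s$. By (A.1), the derivative of $E$ in $s$ is $w_{\xi(s)}(x_0+s)-w_{\xi(s)}(x_0-s)$. This is negative for small $s>0$, contradicting minimality. Hence each upward jump carries exactly one ON edge, and therefore no OFF edge. Downward jumps are symmetric. Lemma 3 now identifies the pattern. Its $2M$ jumps determine the edges up to permutations and integer shifts, which gives isolation. □

By Assumption 1, the function $|h/G(\mathrm j\omega)|^{2/r}-\omega^2$ is continuous. It is bounded because $|G(\mathrm j\omega)|^2=h^2\omega^{-2r}(1+O(\omega^{-2}))$. For large $\mu$, the function $G_0=h/(s+\mu)^r$ thus satisfies $|G|\ge|G_0|$ on the imaginary axis. If $G$ is a multiple of a lag chain, take $G_0=G$ instead.

Fix an admissible schedule and $\nu>m$. Put $L=M/\nu$ for a large integer $M$, and extend $u_p|_{[0,L)}$ periodically. Its upward jumps in one period total at most $\sum_iN_i(L)+m\le M$. After rescaling time by $L$, it equals $p_\xi$ for some $\xi\in\mathbb R^{2M}$: place edges at the jumps, set $a_i=b_i$ for unused pairs, and adjust the mean by an integer shift of $b_1$.

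Apply Lemma 4 to the rescaled lag chain $G_0/G_0(0)$. By Parseval's identity, the periodic error has mean square at least $\min_\vartheta W_{G_0}(\nu,\vartheta)$. On $[0,L]$ it differs from $e$ by an exponentially decaying term, bounded uniformly in $L$. Letting $M\to\infty$ and then $\nu\downarrow m$ gives the first inequality in
$$\min_\vartheta W_{G_0}(m,\vartheta)\le J^*\le\min_\vartheta W_G(m,\vartheta). \tag{A.3}$$
The second holds because wave gaits are admissible. The left side is positive, and the two sides agree when $G_0=G$.

Uniformly in $\vartheta$,
$$W_G(m,\vartheta)=G(0)^2(\theta-\vartheta)^2+h^2C_r(\vartheta)m^{-2r}+O(m^{-2r-2}), \tag{A.4}$$
and likewise for $G_0$. Since $C_r$ is Lipschitz, minimizing the first two terms lowers their value at $\vartheta=\theta$ by $O(m^{-4r})$. As $4r\ge2r+2$, (4) follows. □

### A.3 Proof of Theorem 2

Lemmas 5–7 allow arbitrary capacities. Put $a_i=t-\alpha_i$ and $b_i=t-\beta_i$, so that $u_p(t)=p_{\xi(t)}(t)$ and $d_i=b_i-a_i$. With
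$$w(t,x)=\int_{t-1}^tF(x-\tau)e(\tau)d\tau,\qquad v=\operatorname{sat}(\kappa w),$$
the law (7) becomes
$$\dot a_i=-v(t,a_i)-\lambda_i,\qquad \dot b_i=v(t,b_i)+\lambda_i. \tag{A.5}$$
At almost every time when $d_i\in\{0,1\}$, we have $\dot d_i=0$, and periodicity of $v$ gives $\dot a_i+\dot b_i=0$. Thus, almost everywhere, each agent either has $\lambda_i=0$ or has $\dot a_i=\dot b_i=0$. In particular $\dot\alpha_i,\dot\beta_i\in[\frac12,\frac32]$.

Let $C_F$ be the larger of $\|F\|_1$ and the variation of $F$ around the circle. Extend the labels by $a_{i+m}=a_i+1$, $b_{i+m}=b_i+1$ and $U_{i+m}=U_i$. Then $p_\xi=\sum_{i\in\mathbb Z}U_i1_{[a_i,b_i)}$.

**Lemma 5.** The closed loop has a unique solution on $[0,\infty)$. Under Assumption 3, $a_i<a_{i+1}$ and $b_i<b_{i+1}$ for all $i$ and $t$.

*Proof.* The error is bounded a priori, so $v$ is Lipschitz in $x$ with some constant $L_v$. For a given $e$, (A.5) is a Lipschitz differential equation with the normal cone of the convex set $\{0\le d_i\le1\}$ subtracted. Such a system has a unique solution and obeys the usual Gronwall estimates, since the normal cone is maximal monotone [14].

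On an interval of length $T\le1$, changing $e$ by $\epsilon$ in the supremum norm changes $\xi$ by at most $CT\epsilon$. The phases increase at rate at least $\frac12$, so $u_p$ changes by at most $C'T\epsilon$ in $L^1$. The plant output then changes by at most $C''T\epsilon$. For a fixed small $T$ this is a contraction, and iteration gives the solution.

For the order, put $y=\min(a_{i+1}-a_i,\,b_{i+1}-b_i)$, and consider three cases while $y>0$.

- If the first gap is smaller, then $d_{i+1}>d_i$, so $\lambda_{i+1}\le0\le\lambda_i$.
- If the second gap is smaller, then $d_{i+1}<d_i$, so $\lambda_i\le0\le\lambda_{i+1}$.
- If they are equal, $\dot y$ is almost everywhere the average of their derivatives, in which the $\lambda$'s cancel.

In each case (A.5) gives $\dot y\ge-L_vy$. Hence $y$ stays positive. □

Let $g$ be the impulse response of $G$, with $|g(t)|\le C_0e^{-\gamma t}$. Let $e_\xi$ be the periodic response to $f_\xi$, and define
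$$D(t)=\sup_{t-1\le\tau\le t}|e(\tau)-e_{\xi(t)}(\tau)|.$$
By (6), $F*e_\xi=w_\xi$. Therefore
$$w(t,\cdot)-w_{\xi(t)}\ \text{ has supremum norm and Lipschitz constant at most } C_FD(t). \tag{A.6}$$
Let $\Omega$ be the set of limit points of $\xi(t)-a_1(t)(1,\dots,1)$ as $t\to\infty$.

**Lemma 6.** There is $\kappa_0>0$, depending only on $G$ and $H$, such that $\kappa\le\kappa_0/U$ implies that $\dot\xi\in L^2$, $D(t)\to0$, and $E(\xi(t))$ has a limit $E_\infty$. Moreover, every $\xi\in\Omega$ satisfies
$$w_\xi(a_i)=w_\xi(b_i)\ \begin{cases}=0,&0<d_i<1,\\ \le0,&d_i=0,\\ \ge0,&d_i=1.\end{cases} \tag{A.7}$$

*Proof.* Set $\xi(s)=\xi(0)$ for $s<0$, and put
$$\sigma=\sum_{i=1}^mU_i(|\dot a_i|+|\dot b_i|),\qquad q=\sum_{i=1}^mU_i(\dot a_i^2+\dot b_i^2).$$
Then $\sigma\le U$ and $\sigma^2\le2Uq$. For $\tau\ge-1$,
$$e(\tau)=\int_{-\infty}^\tau g(\tau-s)f_{\xi(s)}(s)\,ds+e_0(\tau).$$
The term $e_0$ is due to the difference between the initial data and the periodic regime of $\xi(0)$. It satisfies $\sup_{[t-1,t]}|e_0|\le\epsilon_0e^{-\gamma_0t}$ with $\gamma_0>0$, where $\epsilon_0$ is small when that difference is small.

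For $\rho\ge0$, the integral of $\lfloor s-a+\rho\rfloor-\lfloor s-a-\rho\rfloor$ over any unit interval is $2\rho$. Applying this to each edge gives, for integers $k\ge1$,
$$\int_{t-k}^{t-k+1}|f_{\xi(s)}(s)-f_{\xi(t)}(s)|\,ds\le2\int_{t-k}^t\sigma .$$
For $s$ in this interval and $\tau\ge t-1$, we have $\tau-s\ge k-2$. Summing over $k$ yields
$$D(t)\le\int_0^\infty\psi(s)\sigma(t-s)ds+\epsilon_0e^{-\gamma_0t},\qquad \psi=2C_0\sum_{k\ge1}e^{-\gamma(k-2)}1_{[0,k]}. \tag{A.8}$$
Here $\psi\in L^1\cap L^2$. Choose
$$\kappa_0=\frac1{4C_F\max(\|g\|_1,\|\psi\|_1)}.$$
Then $|\kappa w|\le\frac14+\kappa C_F\epsilon_0e^{-\gamma_0t}$. So the saturation is inactive after some time $t_0$, and $t_0=0$ if $\epsilon_0$ is small. For almost every $t\ge t_0$, (A.1), (A.5) and (A.6) give
$$|\dot E+q/\kappa|\le C_FD\sigma. \tag{A.9}$$

By Young's inequality, the convolution in (A.8) contributes at most $2UC_F\|\psi\|_1\int_0^tq\le\frac1{2\kappa}\int_0^tq$ to $\int_0^tC_FD\sigma$. Since $\dot E$, $q$ and $\sigma$ are bounded,
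$$E(\xi(t))+\frac1{2\kappa}\int_0^tq\le E(\xi(0))+C(t_0+\epsilon_0), \tag{A.10}$$
with $C$ independent of $t$ and the initial data.

Thus $\dot\xi$ and $\sigma$ lie in $L^2$. By (A.8), $D\in L^2$. Also $D\to0$, because the convolution of two $L^2$ functions vanishes at infinity. By (A.9), $\dot E$ is integrable, so $E$ converges.

Finally, let times $t_k\to\infty$ produce $\xi\in\Omega$. On $[t_k,t_k+1]$ the edges move by $o(1)$. Hence $v(t,a_i(t))\to\kappa w_\xi(a_i)$ uniformly there, and likewise for $b_i$. Integrating (A.5) gives
$$\kappa w_\xi(a_i)=\kappa w_\xi(b_i)=-\lim_k\int_{t_k}^{t_k+1}\lambda_i .$$
The sign rule for $\lambda_i$ now gives (A.7). □

**Lemma 7.** Let $\kappa\le\kappa_0/U$, let Assumption 3 hold, and suppose $E_\infty>0$. For every $\xi\in\Omega$, Lemma 2 applies to $f_\xi$, and every edge lies at a jump of $p_\xi$. Each upward jump carries exactly one ON edge, and each downward jump exactly one OFF edge.

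*Proof.* By Lemma 5, $\Omega$ is the limit set of a bounded continuous path. So it is nonempty, compact and connected. Its points are weakly ordered and have $f_\xi\not\equiv0$. We use the symmetry between ON and OFF, which replaces $(a_i,b_i,u_r,w)$ by $(b_i,a_i+1,U-u_r,-w)$.

*Step 1: Lemma 2 applies.* If $f_\xi$ were a positive constant, (A.7) would force all $d_i=1$, giving $f_\xi=u_r-U\le0$. Negative constants are excluded by symmetry. Only agents with $0<d_i<1$ produce jumps, and $w_\xi$ vanishes at their edges.

*Step 2: every edge lies at a jump.* By Lemma 2, (A.7) and symmetry, it suffices to exclude $d_i=0$ with $w_\xi(a_i)<0$. In that case, the ordering shows that no interval $[a_k,b_k)$ contains $a_i$ in its interior. By (A.7), any such interval with an endpoint at $a_i$ is empty. Hence $p_\xi=0$ and $f_\xi=u_r\ge0$ near $a_i$. This contradicts $f_\xi w_\xi>0$.

*Step 3: the arrangement is the same throughout $\Omega$.* The zeros of $w_\xi$ are simple. By compactness, there are $\rho,\zeta>0$ such that $|w_\xi'|\ge2\zeta$ within distance $\rho$ of every zero, for all $\xi\in\Omega$. So two edges either coincide or are at least $\rho$ apart. By connectedness, the coincidences and the sign of $w_\xi'$ at each edge do not depend on $\xi\in\Omega$.

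*Step 4: repulsion.* Suppose the ON edges at an upward jump $x_0$ are exactly $a_i,\dots,a_l$, with $i<l$. Then $w_\xi'(x_0)<0$.

If $d_l=0$, then $b_k\le x_0$ for $k\le l$ and $a_k>x_0$ for $k>l$. So $p_\xi=0$ just after an upward jump, which is impossible. If $d_i=1$, then $a_k<x_0\le b_k$ for $i-m\le k<i$. So $p_\xi=U$ just before an upward jump, which is also impossible.

By Step 3, these conclusions hold on all of $\Omega$. Along the solution, therefore, $a_l-a_i\to0$, and $\lambda_l\le0\le\lambda_i$ for large $t$. By (A.5), (A.6) and $D\to0$,
$$\frac d{dt}(a_l-a_i)\ge\kappa\big(w(t,a_i)-w(t,a_l)\big)\ge\kappa\zeta\,(a_l-a_i)$$
for large $t$. The gap is positive by Lemma 5, so it cannot tend to zero. This is a contradiction. Downward jumps follow by symmetry. □

We now complete the proof of Theorem 2. Starts occur only when $\alpha_i$ passes an integer, so they are at least $2/3$ apart. Since $\dot a_i\in L^2$, we have $\alpha_i(t)/t\to1$, and the schedule is admissible.

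If $E_\infty=0$, then $f_\xi=0$ on $\Omega$, and $D\to0$ gives $e\to0$. For unit capacities this requires $\theta=0$.

If $E_\infty>0$ and the capacities are one, an upward jump with a single ON edge can carry no OFF edge, and conversely for downward jumps. By Lemma 7, each limit pattern has $2m$ unit jumps. By Lemma 3, $\theta\ne0$ and the pattern is a translate of the $m$-wave. The ordering then gives $a_{i+1}-a_i=b_{i+1}-b_i=1/m$. Hence the $d_i$ are equal, and their sum is the mean $n+\theta_m$.

Since $K_m=1+O(m^{-2r})$ uniformly, (5) gives $\theta_m=\theta+O(m^{-2r})$. This proves 1). Statement 2) follows from $D\to0$, (A.4) and (4). Finally, differentiating (3) gives
$$\frac{\partial W_H}{\partial\vartheta}(m,\vartheta)=2\Big(\int_0^\vartheta K_m-\theta\Big).$$
So $\theta_m$ minimizes $W_H(m,\cdot)$, and 3) follows from Theorem 1. □

### A.4 Proof of Theorem 3

Admissibility and the case $E_\infty=0$ were treated above. Otherwise take $\xi\in\Omega$, and write $f=f_\xi$ and $w=w_\xi$.

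By Lemma 7, an upward jump carries one ON edge, together with OFF edges of smaller total capacity. Downward jumps are symmetric. So each jump has size at most $\bar U$ and carries edges of total capacity below $2\bar U$. All edges together have capacity $2U$, so there are $N\ge U/\bar U$ jumps. Since $f$ changes sign at each of them, $|f|\le\bar U$.

Write (A.2) as $w+\sum_{k=1}^r(-1)^kc_kw^{(2k)}=f$, with $c_k>0$. Define
$$Q_k=\tfrac12(w^{(k)})^2+\sum_{l=1}^{k-1}(-1)^{k-l}w^{(l)}w^{(2k-l)},\qquad \mathcal I=fw-\tfrac12w^2+\sum_{k=1}^rc_kQ_k .$$
Since $Q_k'=(-1)^{k-1}w'w^{(2k)}$, the function $\mathcal I$ is constant between jumps. It is continuous across them because $w=0$ there. Hence $\mathcal I$ is constant.

Integration by parts gives $\int Q_k=(k-\frac12)\int(w^{(k)})^2\ge0$. Also $\int w^2\le\int fw=2E$, because $|H|\le1$ on the imaginary axis. Averaging over a period gives $\mathcal I\ge E$.

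Some $2r$ consecutive zeros of $w$ on the real line span an interval of length $\ell\le2r/N\le r$. By Rolle's theorem, each $w^{(l)}$ with $l<2r$ vanishes somewhere in it. So $|w^{(l)}|\le\ell^{2r-l}\|w^{(2r)}\|_\infty$ on that interval. Each operator
$$\partial^2(1-\partial^2/\mu^2)^{-1}=\mu^2\big[(1-\partial^2/\mu^2)^{-1}-1\big]$$
has norm at most $2\mu^2$ on $L^\infty$, so $\|w^{(2r)}\|_\infty\le C\bar U$. Evaluating $\mathcal I$ at one of these zeros gives
$$E\le\mathcal I\le C'\bar U^2\sum_{k=1}^r\ell^{4r-2k}\le C''\bar U^2N^{-2r}.$$
Finally, $\int_0^1e_\xi^2\le2E\sup_\omega|G(\mathrm j\omega)/H(\mathrm j\omega)|^2$, and $D\to0$. □

### A.5 Proofs of Theorems 4 and 5

*Theorem 4.* We use Hall's theorem [15], in the way it is used to construct juggling patterns [16]. It states that if integers $k_1,\dots,k_m$ sum to zero modulo $m$, there is an enumeration $l_1,\dots,l_m$ of the residues modulo $m$ such that the $l_i+k_i$ also enumerate them.

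The numbers $m\bar d_i-\theta$ lie in $[0,m-1]$ and sum to $mn$. Round each up or down to an integer $k_i$, preserving the sum. Define $\xi^*$ by
$$a_i=l_i/m,\qquad b_i=(l_i+k_i+\theta_m)/m .$$
Then $0<d_i<1$ and $|d_i-\bar d_i|<2/m$. The pattern has the same jumps and mean as the $m$-wave, so it is the $m$-wave. By Lemma 4, $\xi^*$ is a minimizer of $E$, isolated modulo translation. By (A.1), $\xi\equiv\xi^*$ together with the periodic plant response solves the closed loop.

For nearby initial data, (A.10) holds with $t_0=0$ and small $\epsilon_0$. Hence $\xi(t)$ stays in a small neighborhood of $\xi^*$ modulo translation. In that neighborhood $0<d_i<1$, and the $2m$ edges are distinct modulo one. By (A.7) and Lemmas 3 and 4, every limit point is a minimizer, and so is a translate of $\xi^*$. □

*Theorem 5.* Work modulo translation, and let $\xi^*$ be the ordered wave gait. Consider the *reduced system*, obtained from (A.5) by replacing $v$ with $w_\xi$. The proof of Theorem 2 applies to it with $D=0$, so every ordered solution converges to $\xi^*$. This point is stable, because $E$ is nonincreasing and $\xi^*$ is an isolated minimizer.

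Fix $\varepsilon'>0$. Choose a closed ball $B$ of ordered states about $\xi^*$, of radius $\rho\le\varepsilon'$, whose reduced solutions stay within $\varepsilon'$ of $\xi^*$. By compactness and stability, there is a time $T$ at which all reduced solutions from $B\cup\{\xi(0)\}$ are within $\rho/2$ of $\xi^*$.

In the perturbed loop the filtered errors are bounded independently of $\kappa$. For small $\kappa$, saturation is therefore absent and $\sigma\le C_1\kappa$. Apply (A.8) to $\tilde G$. The periodic responses of $\tilde G$ and $G$ to $f_\xi$ differ by at most $\delta m$ in $L^2$, which changes $w$ by at most $\|F\|_2\delta m$. Thus, in the slow time $\kappa t$, the loop is the reduced system with an additive forcing bounded by
$$C_2\delta+C_3(\kappa+e^{-\gamma_0t}).$$
The first term includes the noise and speed errors, and $C_2$ does not depend on $\tilde G$.

Over any slow interval of length $T$, the forcing has integral at most $C_2T\delta+C_4\kappa$. Choose first $\delta$ and then $\kappa$ small. By Gronwall's inequality, on each such interval the solution stays within $\rho/2$ of the reduced solution with the same starting point. By induction, it lies in $B$ at the slow times $T,2T,\dots$, and within $2\varepsilon'$ of $\xi^*$ in between. Taking $\varepsilon'$ small in terms of $\varepsilon$ completes the proof. □
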